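# UNIFORM CONFIDENCE BOUNDS FOR THE FAILURE RATE FUNCTION WITHOUT GAUSSIAN APPROXIMATION

Claude

*Autonomous unpublished manuscript*

We calibrate the smoothed naive estimate of a failure rate against the same statistic of a homogeneous Poisson process. Suppose that the failure rate is bounded away from zero and infinity and has two bounded derivatives, that any censoring has a bounded rate, and that the window is unimodal and Lipschitz. The resulting uniform band then has coverage error $O(b_n+(nb_n^5)^{1/2})$, apart from a power of $\log n$, up to the time at which only $1/b_n$ items are expected to remain at risk. No negative power of $nb_n$ appears, and $nb_n$ may stay bounded. On a fixed interval, for $(\log n)^c/n\le b_n\le n^{-\epsilon}$, we also obtain the extreme value law of the global deviation, with a centering that may depend on the location, for every bounded, nonnegative, symmetric, band-limited window. For such windows the usual kernel estimates need not even be uniformly consistent.

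*Key words and phrases.* Failure rate function, naive estimate, uniform confidence bands, coverage error, Poisson process, censoring.

## 1. Introduction and summary

Consider $n$ independent lifetimes with failure rate $r$, censored on the right by independent and identically distributed times that are independent of the lifetimes. The censoring times may be infinite. Let $Y(x)$ be the number of items at risk at time $x$, let $y(x)=EY(x)/n$, and let $X_{(1)}<X_{(2)}<\cdots$ be the observed failure times, with $X_{(0)}=0$. The *naive estimate* of Grenander (1956) is

$$r_n(x)=\Big[\int_{X_{(i-1)}}^{X_{(i)}}Y(s)\,ds\Big]^{-1},\qquad X_{(i-1)}\le x<X_{(i)},$$

with $r_n=0$ after the last failure. By a *window* we mean a bounded, nonnegative, symmetric Borel function $w$ that vanishes outside $(-A,A)$ and has integral one. For a bandwidth $b=b_n$, put

$$\bar r_n(x)=\int w(s)\,r_n(x-bs)\,ds,\qquad r_n^*(x)=\int w(s)\,r(x-bs)\,ds .$$

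For uncensored samples and fixed $K$, Sethuraman and Singpurwalla (1981, Theorems 2.3 and 2.4) showed that the standardized maximum of $|\bar r_n-r_n^*|$ over $[bA,K]$ has the limit law $\exp(-2e^{-z})$. When $nb^5\log b\to0$, this gives a confidence band for $r$. Their proof passes from $\bar r_n$ to a kernel estimate of Rice and Rosenblatt (1976), which requires $w$ to have an integrable derivative. It then passes to a Gaussian process, at a cost of order $(nb)^{-1/2}\log n+b^{1/2}$.

We shall avoid both steps. The first cannot be taken for a general window, as the following observation shows.

**THEOREM 1.1.** *Suppose that there is no censoring, that $r$ is continuous and positive on $[0,K]$, and that $b\to0$ and $nb\to\infty$. Let $H_n=-\log(Y/n)$ and $h_n(x)=b^{-1}\int w((x-s)/b)\,dH_n(s)$. There is a window for which $\sup_{bA\le x\le K}|h_n(x)-r(x)|$ does not tend to zero in probability.*

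PROOF. Let $w$ be the indicator of a symmetric, open, dense subset $O$ of $(-1,1)$ of measure one. The set of $x$ for which every $(x-X_{(i)})/b$ lies in $O$ or outside $[-1,1]$ is open and dense. Fix $x_0\in(0,K)$. At points of this set close enough to $x_0$, we have $h_n(x)=\{H_n(x_0+b)-H_n(x_0-b)\}/b$. This tends to $2r(x_0)$ in probability. □

In Section 2 we take critical values from a homogeneous Poisson process. Let $r$ be Lipschitz and bounded away from zero and infinity, let the censoring rate be bounded, and suppose that $\mu_n=nb\,y(K)\ge1$. Theorem 2.4 is a finite sample bound, in which $K$ may grow with $n$. It shows that the resulting uniform bounds for $r_n^*$ have their nominal level up to a power of $\log n$ times

$$\delta_n=\begin{cases} b, & w\text{ unimodal and Lipschitz},\\ b^{1/2}, & w\text{ unimodal},\\ b^{1/2}+\mu_n^{-1/2}, & w\text{ arbitrary}.\end{cases}\tag{1.1}$$

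Here *unimodal* means nonincreasing on $[0,\infty)$. In Section 3 we deduce the law $\exp(-2e^{-z})$ for every window, when $K$ is fixed and $(\log n)^c/n\le b\le n^{-\epsilon}$ (Theorem 3.1). When $r''$ is bounded we obtain bands for $r$ itself, with the additional error $(nb^5)^{1/2}$ (Theorem 3.2).

The Gaussian method goes back to Bickel and Rosenblatt (1973). Yandell (1983) extended it to censored data, and Giné, Koltchinskii and Sakhanenko (2004) treated weighted norms of density estimates. Hall (1991) showed that the extreme value limit is approached only logarithmically fast. Better approximations for curve estimates are given by Konakov and Piterbarg (1984), Hall (1993), Rio (1994), and Chernozhukov, Chetverikov and Kato (2014). Cheng, Hall and Tu (2006) use Edgeworth expansions for failure rates.

All error bounds of this kind known to us contain a negative power of $nb$. In particular, ignoring logarithms, strong approximation gives $(nb)^{-1/2}+(nb^5)^{1/2}$, which is never smaller than $n^{-1/3}$. For unimodal Lipschitz windows our bound $b+(nb^5)^{1/2}$ is never of larger order. It is of order $b$ for all $b\le n^{-1/3}$, and so can be brought down to $n^{-1}$, although the band widens as $b$ decreases. It also remains valid far into the tail, where a window holds a bounded expected number of failures. We have not optimized the power of $\log n$, and we do not claim that (1.1) is best possible.

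Maxima of moving sums in homogeneous models were studied by change of measure in Rabinowitz and Siegmund (1997), Chan (2009), and Fang and Siegmund (2016). We borrow that device. We also use the familiar ideas of replacing a sample locally by a Poisson process (Reiss, 1993) and of counting one representative from each clump of exceedances (Aldous, 1989).

## 2. Poisson calibration of the smoothed estimate

For a locally finite set $\omega$ on the line, let $d_\omega(s)$ be the reciprocal of the length of the gap of $\omega$ that contains $s$. Let $\Pi_m$ be a Poisson process of rate $m$. Three elementary facts will be used throughout.

(a) Adding points to $\omega$ does not decrease $d_\omega$.

(b) The integral $\int g(s)d_\omega(s)\,ds$ is the sum of the averages of $g$ over the gaps. If a new point splits a gap into two parts, the integral changes by a convex combination of the averages of $g$ over these parts.

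(c) $E\,d_{\Pi_m}(s)=m$, because the gap containing $s$ has the gamma law with shape 2 and rate $m$.

Define the stationary processes

$$\Phi_m(t)=\int w(t-s)\,d_{\Pi_m}(s)\,ds,\qquad S_m(t)=m^{-1/2}\{\Phi_m(t)-m\}.$$

Choose levels $\alpha_+$ and $\alpha_-$. For a sign $\sigma$, let $q^\sigma(m)$ be the least $u$ such that

$$P\Big\{\max_{A\le t\le K/b}\sigma S_m(t)\le u\Big\}\ge\alpha_\sigma ,$$

with $q^\sigma=\infty$ if $\alpha_\sigma=1$. Put $Q^\pm(m)=m\pm m^{1/2}q^\pm(m)$. These functions involve no unknown quantity and can be computed by simulation. By (a), both are nondecreasing in $m$.

We impose the following conditions, in which $M\ge1$ and $K\ge1/M$ may depend on $n$.

(Fa) On $[0,K+A]$ we have $1/M\le r\le M$, the function $r$ is Lipschitz with constant $M$, and the censoring times have a failure rate at most $M$.

(Ba) $b\le1$ and $\mu_n=nb\,y(K)\ge1$.

Let $\rho$ be either $r_n^*$ or $r$. Put $\Delta_n=\sup_{[bA,K]}|\rho-r_n^*|$ and $\delta=\delta_n+(nb)^{1/2}\Delta_n$. Measuring time in units of $b$, write

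$$m_n(t)=bY(bt)\rho(bt),\qquad U(t)=\frac{bY(bt)\,\bar r_n(bt)-m_n(t)}{m_n(t)^{1/2}} .$$

We shall compare $U$ locally with $S_m$. Exceedances on a short interval are rare, so the comparison must control relative errors of probabilities.

**Conventions.** Put $L=M\log n$. We write $u\lesssim v$, or $u=\tilde O(v)$, if $|u|\le CL^cv$, where $c$ is absolute and $C$ depends only on $w$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly in the remaining parameters. We denote such quantities by $e_n$. Bounds on random quantities are understood to hold outside events of negligible probability.

Our aim is an error bound $\tilde O(\delta)$. In the lemmas and proofs of this section we may therefore assume that $n$ is large and that $\delta\le L^{-c_0}$, for a large absolute constant $c_0$ chosen last. Note that $\delta\ge b\ge1/n$. Also $K\le L$, since $1/n\le y(K)\le e^{-K/M}$.

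Divide $[A,K/b]$ into $N$ *blocks* $I_1,\dots,I_N$ of equal length $\ell\in[L^3,2L^3]$. Then $N\le n$ and $1/N\lesssim b$. Rates $m$ are taken in $[\mu_n/(4M),2n]$, so that $1\lesssim m$. Put $\kappa=(\log n)^2/m$.

For a Poisson process of intensity at least $m/2$, all gaps meeting a given interval of polynomial length are shorter than $\kappa\le\ell/4$. The proof of Lemma 2.2 gives the same fact locally for the sample. With negligible effect on all probabilities, we may thus set the naive estimates equal to zero on gaps longer than $\ell/4$. Then $U(t)$ is determined by the history up to time $t+\ell/2$, and the restrictions of $S_m$ to nonadjacent blocks are independent. Property (a) is preserved.

We use three standard results, from Last and Penrose (2018, Chapters 4, 18 and 20).

- *Mecke's formula:* $E\sum_{s\in\Pi_m}h(s,\Pi_m)=m\int Eh(s,\Pi_m\cup\{s\})\,ds$ for $h\ge0$.
- *Poincaré's inequality:* $\operatorname{Var}h(\Pi_m)\le m\int E\{h(\Pi_m\cup\{s\})-h(\Pi_m)\}^2ds$ for square integrable $h(\Pi_m)$.
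- *Harris's inequality:* an increasing and a decreasing event of a Poisson process have nonpositive correlation.

**LEMMA 2.1.** *Let $\nu$ and $\tilde\nu$ be intensities with values in $[m/2,2m]$ and Lipschitz constants $\tilde O(m)$, such that $|\nu-\tilde\nu|\le\varepsilon m$. Let $\omega$ and $\tilde\omega$ be the projections of the points of one unit planar Poisson process lying under their graphs. If $|g|\le\gamma$ and $g$ is supported in an interval of length $\tilde O(1)$, then*

$$\int g\,(d_\omega-\nu)\lesssim\gamma\, m^{1/2},\tag{2.1}$$

$$\int g\,(d_\omega-\nu)-\int g\,(d_{\tilde\omega}-\tilde\nu)\lesssim\gamma\{(\varepsilon m)^{1/2}+1\}.\tag{2.2}$$

*For $1/n\le\gamma\lesssim1$, these bounds hold simultaneously for a family of such functions $g_t$, with $t$ in an interval of length $\tilde O(1)$, provided that $g_t(s)$ equals $h(t,s)$ or $w(t-s)h(t,s)$, where $h$ and its Lipschitz constant are $\tilde O(1)$.*

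PROOF. Cover the support of $g$ by $\tilde O(m)$ cells of length $\kappa$. Let $W_i$ be the integral of $g\,d_\omega1\{d_\omega\ge1/\kappa\}$ over the $i$th cell, replaced by zero if that cell contains more than $10(\log n)^2$ points. Outside a negligible event, $\sum W_i=\int g\,d_\omega$. By (b), $W_i\lesssim\gamma$ always. Moreover $W_i$ depends only on the $i$th cell and its two neighbors.

By (a), the mean of $d_\omega(s)1\{d_\omega(s)\ge1/\kappa\}$ lies between its values for two constant intensities, the minimum and the maximum of $\nu$ on $[s-\kappa,s+\kappa]$. By (c) it is therefore $\nu(s)+\tilde O(1)$. Hence $\sum EW_i=\int g\nu+\tilde O(\gamma)$. Hoeffding's inequality, applied to each residue class of $i$ modulo 3, gives (2.1).

Define $\tilde W_i$ from $\tilde\omega$ in the same way. Then $P(W_i\ne\tilde W_i)\le3\varepsilon m\kappa\lesssim\varepsilon$, so that $\sum\operatorname{Var}(W_i-\tilde W_i)\lesssim\gamma^2\varepsilon m$. Bernstein's inequality gives (2.2).

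For the last assertion, fix $k$. With probability $1-O(n^{-k})$, all relevant gaps exceed $n^{-k-4}$. The total variations of $d_\omega$ and $d_{\tilde\omega}$ on the relevant interval are then bounded by a power of $n$. Since $w$ is bounded, the integrals are Lipschitz in $t$, with a constant bounded by a power of $n$. A union bound over a grid of polynomial size completes the proof. □

Let $I$ be a union of at most 20 consecutive blocks. For a process $V$ on $I$, let $Z(V)$ be the vector of the suprema $Z_j^\sigma(V)=\sup_{I_j}\sigma V$. Call $V$ and $V'$ *close on* $I$ if, for some $h\lesssim\delta$ and all Borel sets $E$,

$$P\{Z(V)\in E\}\le(1+h)\,P\{Z(V')\in E^h\}+e_n,\tag{2.3}$$

and the same holds with $V$ and $V'$ interchanged. Here $E^h$ is the $h$-neighborhood of $E$ in the maximum norm. Closeness follows either from a coupling with uniform error $\tilde O(\delta)$, or from a likelihood ratio that is $1+\tilde O(\delta)$ outside an event negligible under both laws. A bounded number of such steps may be composed.

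**LEMMA 2.2.**

(i) *If $m'-m\lesssim bm$, then $S_{m'}$ and $S_m$ are close on $I$.*

(ii) *Suppose that $I$ does not contain $I_1$, and let $t_0$ be the left end of the block preceding $I$. Condition on the history up to time $bt_0$. Suppose that $k=Y(bt_0)\ge ny(bt_0)/2$, and put $m=bk\,r(bt_0)$. Then $m_n(t)-m\lesssim bm$ on $I$, and $U$ and $S_m$ are close on $I$.*

(iii) *If $I$ contains $I_1$, the conclusion of* (ii) *holds with $t_0=0$ and with $\Pi_m\cup\{0\}$ in place of $\Pi_m$.*

The condition on $k$ fails with negligible probability, because $ny(K)\ge1/b\ge L^{c_0}$.

PROOF. We first prove a statement about Poisson processes. Let $\omega$ have intensity $\nu$, where $|\nu-m|+|\nu'|\lesssim bm$, and let $a$ be a positive function with $a'\lesssim ba$. We claim that

$$V(t)=m^{-1/2}\int w(t-s)\frac{a(t)}{a(s)}\{d_\omega(s)-\nu(s)\}\,ds\tag{2.4}$$

is close to $S_m$ on $I$. By (2.1), $V\lesssim1$, and the factor $a(t)/a(s)=1+\tilde O(b)$ may be dropped at a cost $\tilde O(b)$. There are three cases.

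For an arbitrary window, (2.2) couples $V$ to $S_m$ with error $\tilde O(b^{1/2}+m^{-1/2})$, as required.

For a unimodal window this suffices when $m\ge1/b$. When $m<1/b$, replace $\nu$ by $m$ in the integrand, at a cost $\tilde O(bm^{1/2})$. On the $\ell$-neighborhood of $I$, the log likelihood ratio of the intensities $\nu$ and $m$ is

$$\int\log(\nu/m)\,(d\omega-m\,ds)+\int\{m\log(\nu/m)-\nu+m\}\,ds .$$

Under either law this is $\tilde O(bm^{1/2}+b^2m)$. Both errors are $\tilde O(b^{1/2})$.

For a Lipschitz window, let $\psi(s)=t_0+m^{-1}\int_{t_0}^s\nu$. Then $\Pi=\psi(\omega)$ is Poisson of rate $m$. Since gaps are shorter than $\kappa$,

$$d_\omega(s)=d_\Pi(\psi(s))\,\psi'(s)\{1+\tilde O(b\kappa)\}.$$

Also $\int w(t-s)d_\omega(s)\,ds\lesssim m$ and $m\kappa\lesssim1$. Changing variables, we obtain

$$V(t)=m^{-1/2}\int w(t-\psi^{-1}(v))\{d_\Pi(v)-m\}\,dv+\tilde O(b).$$

The function $w(t-\psi^{-1}(v))-w(t-v)$ is $\tilde O(b)$, so (2.1) gives $V-S_m\lesssim b$. This proves the claim. Taking $\nu=m'$ and $a=1$ proves (i).

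For (ii), let $J$ be the $\ell$-neighborhood of $I$. Each of the $k$ items leaves observation during $J$ with a probability $p\lesssim b$, independently of the others. Compare the process of exits, marked as failures or censorings, with the Poisson process having the same mean measure. If there are $j\le k/2$ exits, the log likelihood ratio is

$$\sum_{i<j}\log(1-i/k)+(k-j)\log(1-p)+kp .$$

Replacing the sum by $\int_0^j\log(1-v/k)\,dv$ costs $O(j/k)$. The resulting function of $j$ vanishes together with its derivative at $j=kp$, and its second derivative is $O(1/k)$. Under both laws $j\lesssim m$ and $j-kp\lesssim m^{1/2}$. The log likelihood ratio is therefore $\tilde O(m/k)=\tilde O(b)$, and we may treat the exits as Poisson.

Put $a(t)=k\,y(bt)/y(bt_0)$. The failures now form a Poisson process $\omega$ with intensity $\nu(t)=b\,a(t)\,r(bt)$, which we extend by constants outside $J$. By (Fa), $a$ and $\nu$ satisfy the conditions of the claim. On $J$ we have $Y(bt)-a(t)\lesssim m^{1/2}$, and $Y$ drops by $\tilde O(1)$ within each gap of $\omega$. Hence

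$$Y(bs)=a(s)\{1+\tilde O(bm^{-1/2})\},\qquad bY(bs)\,r_n(bs)=d_\omega(s)\{1+\tilde O(bm^{-1/2})\}$$

for $s$ within distance $A$ of $I$. In particular $m_n(t)-m\lesssim bm$. Substitute these relations in the identity

$$bY(bt)\{\bar r_n(bt)-r_n^*(bt)\}=\int w(t-s)\frac{Y(bt)}{Y(bs)}\,bY(bs)\{r_n(bs)-r(bs)\}\,ds .$$

The right side becomes $m^{1/2}\{V(t)+\tilde O(b)\}$. Replacing $r_n^*$ by $\rho$ changes $U$ by $\tilde O((nb)^{1/2}\Delta_n)$. Thus $U=V+\tilde O(\delta)$, which proves (ii).

In (iii), take $J$ to start at $0$. The configuration then has the additional point $X_{(0)}=0$, which is fixed by $\psi$. By (b), this point changes each integral in Lemma 2.1 by at most $\gamma$. All the estimates above therefore remain valid. □

We next show that a small change of level has a small relative effect on the probability of an exceedance. For unimodal windows this is true at scales far below $m^{-1/2}$, because the naive estimate is positive between the observations.

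**LEMMA 2.3.** *There is an absolute constant $c_1$ with the following property. If $Z$ is the maximum of $\sigma S_m$ over at most three consecutive blocks and $\delta\le h\le3L^{-c_1}$, then for every $u$,*

$$P(Z>u-h)\le(1+L^{c_1}h)\,P(Z>u)+e_n .$$

PROOF. By stationarity we may take the blocks to form an interval $[0,v]$. Let $\theta=1+\sigma\varepsilon$, where $0<\varepsilon\lesssim hm^{-1/2}$ will be chosen below. On the $\ell$-neighborhood of $[0,v]$, the likelihood ratio of the rates $\theta m$ and $m$ is $1+\tilde O(h)$. It is thus enough to prove that

$$P(Z>u-h)\le\{1+O(\varepsilon)\}\,G(v)+e_n,\tag{2.5}$$

where $G(v)=P\{\max_{[0,v]}\sigma(\Phi_{\theta m}-m)>um^{1/2}\}$.

In the third case of (1.1), $1\lesssim hm^{1/2}$. By (2.2) there is a coupling under which

$$\sigma(\Phi_{\theta m}-\Phi_m)\ge\varepsilon m-\tilde O\big((\varepsilon m)^{1/2}+1\big)\quad\text{on }[0,v].$$

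Choose $\varepsilon m$ to be $2hm^{1/2}$ plus a suitable power of $L$. The right side is then at least $hm^{1/2}$, and (2.5) follows.

If $w$ is unimodal, take $\Pi_{\theta m}=\Pi_m/\theta$. Then

$$\Phi_{\theta m}(t/\theta)-\Phi_m(t)=\int\{w((t-s)/\theta)-w(t-s)\}\,d_{\Pi_m}(s)\,ds .$$

The expression in braces has the sign $\sigma$ and has integral $\sigma\varepsilon$. Since $d_{\Pi_m}\ge1/\kappa$, the difference multiplied by $\sigma$ is at least $\varepsilon/\kappa$. With $\varepsilon=hm^{1/2}\kappa$ we get $P(Z>u-h)\le G(v/\theta)+e_n$.

By stationarity, $G(v+s)-G(v)$ is the probability of an exceedance in $(0,s]$ and none in $[-v,0]$. This is nonincreasing in $v$. Hence the nonnegative, nondecreasing function $G$ is concave, and $G(v/\theta)\le\max(1,1/\theta)\,G(v)$. This proves (2.5). □

We can now prove the main result.

**THEOREM 2.4.** *Let* (Fa) *and* (Ba) *hold, with $n\ge3$ and $\alpha_+,\alpha_-\in[1/M,1]$. Let $\rho$ be $r_n^*$ or $r$. Then the probability that*

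$$Q^-\big(bY(x)\rho(x)\big)\le bY(x)\,\bar r_n(x)\le Q^+\big(bY(x)\rho(x)\big)\qquad\text{for all }bA\le x\le K\tag{2.6}$$

*differs from $\alpha_+\alpha_-$ by at most*

$$C(M\log n)^c\{\delta_n+(nb)^{1/2}\Delta_n\}.$$

*Here $\delta_n$ is given by* (1.1), *$c$ is absolute, and $C$ depends only on $w$. We regard* (2.6) *as false if $Y(K)=0$.*

PROOF. Say that a *$\sigma$-violation* occurs at $t$ if $\sigma U(t)>q^\sigma(m_n(t))$. Then (2.6) states that there is no violation. Put $\eta=L^{-c_1}$. By the choice of $c_0$, every quantity $\tilde O(\delta)$ below is smaller than $\eta$.

*Step 1: single and double exceedances.* The definition of $q^\sigma$ and the independence of alternate blocks give $P\{Z_j^\sigma(S_m)>q^\sigma(m)\}\lesssim1/N$. By Lemma 2.3,

$$P\{Z_j^\sigma(S_m)>q^\sigma(m)-3\eta\}\lesssim1/N .\tag{2.7}$$

The same lemma shows that $P\{Z_j^\sigma(S_m)=q^\sigma(m)\}\lesssim\delta/N$. Summing over $j$, we get

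$$P\Big\{\max_{A\le t\le K/b}\sigma S_m(t)\le q^\sigma(m)\Big\}=\alpha_\sigma+\tilde O(\delta).\tag{2.8}$$

Call the pair $(j,\sigma)$ *high* if $Z_j^\sigma(U)>q^\sigma(m_n(t))-\eta$ for some $t\in I_{j-2}\cup\dots\cup I_{j+2}$. For indices between $4$ and $N-3$, we claim that

$$P\{(j,\sigma)\text{ is high}\}\lesssim N^{-1},\qquad P\{(i,\sigma')\text{ and }(j,\sigma)\text{ are high}\}\lesssim N^{-2}.\tag{2.9}$$

The second bound is asserted when $|i-j|\le5$ and either $|i-j|\ge2$ or $\sigma\ne\sigma'$.

Apply Lemma 2.2(ii) to a run of consecutive blocks containing all those involved. There $m_n(t)$ stays in an interval $\mathcal M$ about $m$ of length $\tilde O(bm)$. Let $q_*^\sigma=\inf_{\mathcal M}q^\sigma$. Apply (2.7) to each $m'\in\mathcal M$, use Lemma 2.2(i), and pass to the monotone limit. This gives

$$P\{Z_j^\sigma(S_m)>q_*^\sigma-2\eta\}\lesssim1/N .\tag{2.10}$$

Two events of this form are independent if $|i-j|\ge2$. If their signs differ, one is increasing and the other decreasing by (a), and Harris's inequality applies. In either case their intersection has probability $\tilde O(N^{-2})$. Since $U$ and $S_m$ are close, (2.9) follows.

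The same argument bounds the probability of a violation in the last five blocks by $\tilde O(1/N)$. For the first five blocks we use Lemma 2.2(iii). Let $p_0$ be the probability that $\sigma S_m$, built from $\Pi_m\cup\{0\}$, exceeds $q_*^\sigma-\eta$ on these blocks. By Mecke's formula, stationarity and (2.10),

$$mp_0\le E\Big[\#(\Pi_m\cap[0,1]);\ \max_{j\le6}Z_j^\sigma(S_m)>q_*^\sigma-\eta\Big]\lesssim m/N .$$

So violations in the first five blocks also have probability $\tilde O(1/N)$.

*Step 2: one representative for each clump.* Let $\upsilon_1,\dots,\upsilon_N$ be independent uniform variables on $[0,\eta]$, independent of the data. Call $j$ a *$\sigma$-leader* if

$$Z_j^\sigma(U)+\upsilon_j>Z_i^\sigma(U)+\upsilon_i\qquad\text{for }i=j\pm1 .$$

The randomization makes the probability of being a leader stable under small perturbations of $U$. For $5\le j\le N-4$, let $B_j^\sigma$ be the event that $j$ is a $\sigma$-leader and a $\sigma$-violation occurs in $I_{j-1}\cup I_j\cup I_{j+1}$. Put $B_j=B_j^+\cup B_j^-$.

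The event $B_j^\sigma$ makes $(j,\sigma)$ high, and it excludes $B_{j+1}^\sigma$. By (2.9),

$$P(B_j)\lesssim N^{-1},\qquad P(B_j^+\cap B_j^-)+P(B_i\cap B_j)\lesssim N^{-2}\quad(0<|i-j|\le5).\tag{2.11}$$

Suppose that a $\sigma$-violation occurs in $I_i$, where $6\le i\le N-5$, and that no $B_j$ occurs. Then none of $i-1$, $i$, $i+1$ is a $\sigma$-leader. The randomized maxima therefore increase for two steps in one direction from $i$. It follows that $(i,\sigma)$ and one of $(i\pm2,\sigma)$ are high. Summing (2.9) over $i$ and adding the end blocks, we find that

$$P(\text{no violation})=P(\text{no }B_j\text{ occurs})+\tilde O(1/N).\tag{2.12}$$

*Step 3: a recursion.* Let $\mathcal F_j$ be generated by the history up to the left end of $I_j$ and by the $\upsilon_i$ with $i<j$. Then $B_i\in\mathcal F_{j-2}$ for $i\le j-5$. Suppose that, for some constants $\pi_\sigma\lesssim1/N$,

$$P(B_j^\sigma\mid\mathcal F_{j-2})=\pi_\sigma+\tilde O(\delta/N).\tag{2.13}$$

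Let $P_j$ be the probability that no $B_i$ with $i\le j$ occurs. By (2.11) and (2.13),

$$\begin{aligned}P_{j-1}-P_j&=P(B_j,\text{ and no }B_i\text{ with }i\le j-5)+\tilde O(N^{-2})\\&=(\pi_++\pi_-)P_{j-5}+\tilde O(\delta/N)\\&=(\pi_++\pi_-)P_{j-1}+\tilde O(\delta/N).\end{aligned}$$

Iterating and using (2.12), we obtain

$$P(\text{no violation})=\exp\{-N(\pi_++\pi_-)\}+\tilde O(\delta).\tag{2.14}$$

The argument so far also applies with $S_m$ in place of $U$, with the constant $m$ in place of $m_n(t)$, and with one sign only. In that case (2.13) holds exactly, by independence and stationarity, with a constant that we call $\pi_\sigma(m)$. Comparing (2.14) with (2.8), and recalling that $\alpha_\sigma\ge1/M$, we get

$$\pi_\sigma(m)=N^{-1}\log(1/\alpha_\sigma)+\tilde O(\delta/N)\tag{2.15}$$

uniformly in $m$. It remains to prove (2.13) for the sample, with $\pi_\sigma=N^{-1}\log(1/\alpha_\sigma)$.

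*Step 4: the conditional probabilities.* Condition on $\mathcal F_{j-2}$, apply Lemma 2.2(ii) to $I_{j-1}\cup I_j\cup I_{j+1}$, and let $\mathcal M$ be as in Step 1. Then $U$ is close to $S_{m'}$, uniformly over $m'\in\mathcal M$. Let $E(u)$ be the event that $j$ is a $\sigma$-leader and $\max_{|i-j|\le1}Z_i^\sigma(U)>u$.

Given the vector $z$ of these three suprema, $E(u)$ has probability $\chi(z)1\{\max z>u\}$, where $0\le\chi\le1$ and $\chi$ has Lipschitz constant $O(1/\eta)$. If $z$ moves by at most $h$, this function changes by at most

$$O(h/\eta)\,1\{\max z>u-h\}+1\{u-h<\max z\le u+h\}.$$

Take $h\lesssim\delta$ and $|u-q^\sigma(m')|\le\delta$. By (2.7) and Lemma 2.3, the last expression has mean $\tilde O(\delta/N)$ under the law of $S_{m'}$. Integrate (2.3) over level sets, in both directions. Together with Lemma 2.3 and (2.15), this gives

$$P\{E(u)\mid\mathcal F_{j-2}\}=\pi_\sigma(m')+\tilde O(\delta/N)=N^{-1}\log(1/\alpha_\sigma)+\tilde O(\delta/N).$$

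Since $m_n(t)\in\mathcal M$ on the three blocks,

$$\bigcap_{m'\in\mathcal M}E\big(q^\sigma(m')+\delta\big)\subset B_j^\sigma\subset\bigcup_{m'\in\mathcal M}E\big(q^\sigma(m')\big).$$

The events $E(u)$ are nested, so the preceding estimate passes to this intersection and this union. This proves (2.13), and (2.14) gives the theorem. □

## 3. The limit law and the confidence bounds

Put $\lambda=\int w^2$ and $\beta_n=\{2\log(K/b)/\lambda\}^{1/2}$, and define

$$\bar\xi_n(x)=\Big\{\frac{nb\,y(x)}{r(x)}\Big\}^{1/2}\{\bar r_n(x)-r_n^*(x)\}.$$

Without censoring, these are the scale factor and the process of Sethuraman and Singpurwalla. Write $q_z^\sigma(m)$ for $q^\sigma(m)$ at the level $\alpha_\sigma=\exp(-e^{-z})$, and put $a_n^\sigma(x)=q_0^\sigma\big(nb\,y(x)\,r(x)\big)$. We need two further conditions.

(Bb) $(\log n)^{c_2}/n\le b\le n^{-\epsilon}$ for some $\epsilon>0$, where $c_2$ is a sufficiently large absolute constant.

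(Fb) On $[0,K+A]$, the derivative $r'$ is Lipschitz with constant $M$.

**THEOREM 3.1.** *Let $w$ be any window. Let* (Fa) *hold with $K$ and $M$ fixed, and let* (Bb) *hold. Then $a_n^\pm(x)\sim\lambda\beta_n$ uniformly in $x$, and for every real $z$,*

$$P\Big\{\beta_n\max_{\sigma}\sup_{bA\le x\le K}\big(\sigma\bar\xi_n(x)-a_n^\sigma(x)\big)\le z\Big\}\to\exp(-2e^{-z}).$$

*If also* (Fb) *holds and $nb^5\log n\to0$, then $r_n^*$ may be replaced by $r$ in $\bar\xi_n$.*

PROOF. Write $\beta=\beta_n$, so that $\beta^2$ is of exact order $\log n$. We first show that, along any sequence $m\in[\mu_n/(4M),2n]$,

$$q_0^\sigma(m)\sim\lambda\beta,\qquad\beta\{q_z^\sigma(m)-q_0^\sigma(m)\}\to z.\tag{3.1}$$

Gaps longer than 1 may now be discarded. For $v=2A+2$ and $k=1,2$, put $G_k(u)=P\{\max_{[0,kv]}\sigma S_m>u\}$. The events $D_j$ that $\sigma S_m$ exceeds $u$ on successive intervals of length $v$ are 1-dependent. If $G_1(u)=O(b)$, the recursion in Step 3 above, applied to the events $D_j\setminus D_{j-1}$, gives

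$$P\Big\{\max_{A\le t\le K/b}\sigma S_m(t)\le u\Big\}=\exp\Big[-\frac{K}{vb}\{G_2(u)-G_1(u)\}\Big]+o(1).\tag{3.2}$$

Take $u=q_0^\sigma(m)$. By (2.8) the left side tends to $e^{-1}$. Independence of alternate intervals and a union bound then show that $G_1(u)$ and $G_2(u)$ are of exact order $b$. Hence (3.1) will follow from

$$u\sim\lambda\beta,\qquad G_k(u+z/\beta)/G_k(u)\to e^{-z}\quad(k=1,2).\tag{3.3}$$

Let $J=[-A-1,\,2v+A+1]$. By (b), adding a point at $s$ changes $\int g\,d_{\Pi_m}$ by at most the value at $s$ of the Hardy–Littlewood maximal function of $g$. The maximal operator is bounded on $L^2$, so Poincaré's inequality gives

$$\operatorname{Var}\int g\,d_{\Pi_m}\le Cm\|g\|_2^2 .$$

Apply this bound to each cell in the proof of Lemma 2.1, and use Bernstein's inequality. For fixed $\zeta>0$ and $p>0$, and for uniformly bounded $g$ supported in $J$ with $\|g\|_2\le\zeta$, we get for large $n$

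$$P\Big\{\Big|\int g\,(d_{\Pi_m}-m)\Big|>C_p\,\zeta\,(m\log n)^{1/2}\Big\}\le n^{-p}.\tag{3.4}$$

The translates $w(t-\cdot)$, $0\le t\le2v$, form a compact subset of $L^2$. Choose finitely many Lipschitz functions $g_i$, supported in $J$, such that each translate is within $\zeta$ of some $g_{i(t)}$, and discard those that are not used. Put

$$T(g)=m^{-1/2}\Big\{\sum_{s\in\Pi_m}g(s)-m\int g\Big\}.$$

By (b), $\int g_i\,d_{\Pi_m}$ differs from $\sum_{s\in\Pi_m}g_i(s)$ by at most the total variation of $g_i$. Combine this with (3.4) and the grid argument of Lemma 2.1. With probability $1-O(n^{-2})$,

$$\sup_{0\le t\le2v}|S_m(t)-T(g_{i(t)})|\le C\zeta\beta,\tag{3.5}$$

where $C$ does not depend on $\zeta$. Note that $n^{-2}\le b^2$.

Since $\beta^2/m\to0$, we have $\beta^{-2}\log Ee^{\beta T(g)}\to\|g\|_2^2/2$ for each bounded $g$ supported in $J$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), each pair $\sigma(T(g_i),T(1_J))/\beta$ satisfies a large deviation principle with speed $\beta^2$ and the Gaussian rate function of its covariance matrix. As $\zeta\to0$, these rate functions tend to

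$$R(s,x)=\frac{s^2}{2\lambda}+\frac{(x-s/\lambda)^2}{2(|J|-1/\lambda)} .$$

By (3.5), it follows that $\beta^{-2}\log G_k(s\beta)\to-s^2/(2\lambda)$ for $s$ near $\lambda$. Since $G_k(u)$ is of exact order $b$ and $e^{-\lambda\beta^2/2}=b/K$, we conclude that $u\sim\lambda\beta$.

On $\{s\ge\lambda\}$, the function $R$ attains its minimum $\lambda/2$ only at $(\lambda,1)$. So for each $\tau>0$ there is $\tau'>0$ such that, for large $n$,

$$P\Big\{\max_{[0,kv]}\sigma S_m>u,\ \ |\sigma T(1_J)/\beta-1|>\tau\Big\}\le b^{1+\tau'}.\tag{3.6}$$

Now let $m'=m-\sigma zm^{1/2}/\beta$. The likelihood ratio of the rates $m'$ and $m$ on $J$ has bounded moments of every order. Where $T(1_J)=O(\beta)$, it equals $\exp\{-z\sigma T(1_J)/\beta+o(1)\}$. By (3.6) and Hölder's inequality,

$$P\Big\{\max_{[0,kv]}\sigma(\Phi_{m'}-m)>um^{1/2}\Big\}=\{e^{-z}+o(1)\}\,G_k(u).$$

On the other hand, (2.2) gives a coupling under which

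$$\sigma m^{-1/2}(\Phi_{m'}-m)=\sigma S_m-z/\beta+\tilde O(m^{-1/4}).$$

The last term is $o(1/\beta)$ by (Bb). Since $z$ is arbitrary and $G_k$ is monotone, (3.3) follows. This proves (3.1).

Finally, take $\rho=r_n^*$ in Theorem 2.4, enlarging $M$ if necessary. Its error bound tends to zero, so

$$P\{\sigma U(t)\le q_z^\sigma(m_n(t))\text{ for all }t\text{ and }\sigma\}\to\exp(-2e^{-z}).$$

Uniformly in $x=bt$, we have $m_n(t)=nb\,y(x)r(x)\{1+\tilde O(b+n^{-1/2})\}$ and $U(t)-\bar\xi_n(x)=o_P(1/\beta)$. By (2.2), applied on every block, such a relative change of $m$ alters $S_m$ by $o(1/\beta)$ uniformly. By (3.1) it therefore alters $q_0^\sigma(m)$ by $o(1/\beta)$. Thus

$$q_z^\sigma(m_n(t))=a_n^\sigma(x)+\{z+o_P(1)\}/\beta$$

uniformly, and the limit law follows.

Under (Fb), the symmetry of $w$ gives

$$\sup_{bA\le x\le K}|r_n^*(x)-r(x)|\le MA^2b^2/2 .\tag{3.7}$$

Replacing $r_n^*$ by $r$ then changes $\beta\bar\xi_n$ by $O((nb^5\log n)^{1/2})$. □

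If $w$ has bounded variation, then (b) and the approximation of Komlós, Major and Tusnády (1975) place $S_m$ uniformly within $O_P(m^{-1/2}\log n)$ of $\int w(t-s)\,dW(s)$, where $W$ is a Wiener process. For the windows of Sethuraman and Singpurwalla, $a_n^\pm(x)$ may therefore be replaced by the classical centering constant. For a general window we do not claim that the centering is free of $x$.

To obtain confidence bounds we invert (2.6). Put

$$\mathcal C_n(x)=\big\{\varrho>0:\ Q^-(bY(x)\varrho)\le bY(x)\,\bar r_n(x)\le Q^+(bY(x)\varrho)\big\},$$

and let $\mathcal C_n(x)$ be empty if $Y(x)=0$. This set is an interval, since $Q^+$ and $Q^-$ are nondecreasing. Its construction requires neither a pilot estimate nor the value of $M$.

**THEOREM 3.2.** *Let* (Fa), (Fb) *and* (Ba) *hold, with $n\ge3$ and $\alpha_+,\alpha_-\in[1/M,1]$. Then*

$$\big|P\{r(x)\in\mathcal C_n(x)\text{ for all }bA\le x\le K\}-\alpha_+\alpha_-\big|\le C(M\log n)^c\{\delta_n+(nb^5)^{1/2}\},$$

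*where $c$ is absolute and $C$ depends only on $w$. If in addition $K$, $M$ and $\alpha_\pm<1$ are fixed and* (Bb) *holds, then the endpoints of $\mathcal C_n(x)$ are, uniformly in $x$,*

$$\bar r_n(x)\pm\{1+o_P(1)\}\Big\{\frac{2\lambda\log(K/b)\,\bar r_n(x)}{bY(x)}\Big\}^{1/2}.$$

PROOF. The first assertion is Theorem 2.4 with $\rho=r$, together with (3.7). For the second, (3.1) gives $Q^\pm(m)=m\pm\{1+o(1)\}\lambda\beta_nm^{1/2}$ uniformly for $m\in[\mu_n/(4M),2n]$. By Theorem 3.1, $bY(x)\bar r_n(x)=nb\,y(x)r(x)\{1+o_P(1)\}$ uniformly in $x$. Since $\beta_n^2/(nb)\to0$, inverting the monotone functions $Q^\pm$ gives the stated endpoints. □

A two-sided band of level $\alpha$ is obtained with $\alpha_+=\alpha_-=\alpha^{1/2}$, and a one-sided bound by taking one level equal to $\alpha$ and the other equal to one. On a fixed interval under (Bb), the two-sided band has the same first order width as the Gaussian band. For the triangular or Epanechnikov window, with $b\le n^{-1/3}$ and $M$ bounded by a power of $\log n$, its coverage error is at most $b$ times a power of $\log n$. This holds for every $K\ge1/M$ with $ny(K)\ge1/b$, and covers, for example, the exponential, linear and Gompertz failure rates with $r(0)>0$ and $r$ nondecreasing.
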